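# The computational Stein's lemma by counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The computational Stein's lemma of Meyer, Raza, Rizzo, Leone, Jerbi and Eisert identifies the best error exponent of efficient quantum hypothesis tests with a regularized two-outcome measured relative entropy, provided that the corresponding max-relative entropy is polynomially bounded. We give a short proof under the same hypothesis. It repeats one test, counts how often it accepts, and analyzes the count with Chebyshev's inequality and a union bound. For every constant or inverse-polynomial type I error $\epsilon\le 1/2$, the two quantities agree up to a factor $1-\epsilon$ and negligible terms. The lemma follows by the original work's rule for letting $\epsilon\to0$. We prove this rule when $\epsilon$ runs through inverse polynomials. Taken literally over constant errors only, the limit leaves a factor $1+o(1)$, both in the original argument and in ours. The proof also works under a polynomial bound on a measured Rényi divergence of any fixed order above one.

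---

The relative entropy owes much of its place in information theory to Stein's lemma, which makes it the optimal error exponent of asymmetric hypothesis testing, for distributions [2] and for quantum states [3]. An observer with few copies and a small circuit may be unable to reach this exponent. Meyer et al. [1] introduced the *computational relative entropy* to describe such an observer, and showed that a Stein's lemma survives if a measured max-relative entropy is polynomially bounded.

Their proof transfers the classical theory to the computational setting. It implements a likelihood ratio test in finite precision, deduces a classical Stein's lemma for efficient tests, and lifts it to quantum states by additivity and data processing. A bound on the relative entropy variance completes the argument.

This work shows that these steps can be omitted. Regularization divides by the number of copies in a block, so losing one bit per block costs nothing in the limit. At that accuracy, a union bound over all outcome strings already gives the optimal exponent.

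### Related works

The theorem and its definitions are those of Ref. [1, Theorem H.2], which builds on the single-shot quantity of Munson et al. [4]. Yángüez, Hahn and Kochanowski independently proved a converse bound for efficient binary measurements [5, Theorem 5.2]. We know of no proof of computational achievability other than the one in Ref. [1]. Outside the polynomial setting, Brandão, Harrow, Lee and Peres proved a Stein's lemma for restricted measurements [6], and Mosonyi and Hiai studied two-outcome measured divergences [7].

Our converse is the standard one [3], also used in Refs. [1, 5]. Measuring blocks and processing the outcomes classically goes back to Hiai and Petz [3] and underlies the proof in Ref. [1] as well. Repetition with a threshold, and its analysis by a union bound, are familiar from error reduction by majority vote [8]. Our contribution is the observation that this crude analysis suffices, and that the same circuit converts the asymptotic hypothesis into the bound needed on a single block.

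## I. Technical contributions

### A. Computational Stein's lemma

We consider sequences of states $\rho_n,\sigma_n$ and non-uniform tests that use $n^k$ copies and $n^{k\ell}$ gates. *Polynomial regularization* divides by $n^k$ and then lets $k$ and $\ell$ grow, comparing functions of $n$ by their eventual behavior. It produces three quantities, defined formally in Appendices A and B:

- $\underline D^{\epsilon}$, from the best type II error exponent at type I error $\epsilon$;
- $\underline D^{\mathbf 2}$, from the largest relative entropy between the outcome distributions of a test;
- $\underline D^{\mathbf 2}_{\max}$, from the largest max-relative entropy between them.

The computational relative entropy is $\underline D=\lim_{\epsilon\to0}\underline D^\epsilon$. The symbols $\lesssim$ and $\simeq$ compare quantities up to negligible terms.

> **Theorem** (Theorem D.1). Suppose that $\underline D^{\mathbf 2}_{\max}(\rho_n\|\sigma_n)\lesssim O(\operatorname{poly}(n))$. For every constant or inverse-polynomial $0<\epsilon\le1/2$,
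> $$\underline D^{\mathbf 2}\ \lesssim\ \underline D^{\epsilon}\ \lesssim\ \frac{\underline D^{\mathbf 2}}{1-\epsilon},\qquad\text{and hence}\qquad \underline D^{\mathbf 2}\ \lesssim\ \underline D\ \lesssim\ \lim_{\epsilon\to0}\frac{\underline D^{\mathbf 2}}{1-\epsilon}. \tag{1}$$
> With the limit taken along $\epsilon=n^{-i}$, $i\to\infty$, this gives $\underline D\simeq\underline D^{\mathbf 2}$.

> **Remark** (The limit $\epsilon\to0$). The proof in Ref. [1] arrives at the second chain in Eq. (1) and concludes by the rule
> $$\lim_{\epsilon\to0}\frac{X}{1-\epsilon}\simeq X. \tag{2}$$
> With this rule, Eq. (1) is Theorem H.2 of Ref. [1], with no added assumption on the states. Lemma A.2 proves the rule for polynomially bounded $X$ along $\epsilon=n^{-i}$.
>
> If $\epsilon$ runs through constants only and the limit is read literally as a lattice infimum, Eq. (2) fails already for $X=1$, because $1+1/\log n$ eventually lies below every $1/(1-\epsilon)$. Under that reading, both the argument of Ref. [1] and ours give achievability up to negligible terms and the converse up to a further factor $1+o(1)$. We do not remove this factor.

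### B. Counting acceptances

Suppose that a test accepts a block of copies of $\rho_n$ with probability $p$, and a block of copies of $\sigma_n$ with probability $q\le p$. The relative entropy of its outcomes equals $p\log(1/q)$ to within $\log 2$.

This fact explains both directions. If the type I error is at most $\epsilon$, then $p\ge1-\epsilon$, and the converse follows. For achievability, run the test on $N$ blocks and demand slightly fewer than $Np$ acceptances. Under $\rho_n$ the demand is almost always met. Under $\sigma_n$ it is met with probability at most about $2^Nq^{Np}$, so the exponent per block is about $p\log(1/q)-\log2$.

Lemma C.2 makes this precise. It replaces the efficient likelihood ratio test of Ref. [1] (Proposition C.1 there), the classical computational Stein's lemma (Proposition D.4), additivity and data processing (Proposition D.3 (iii) and (vi)), and the estimate of the relative entropy variance. We use no result of Ref. [1].

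## II. Applications

### A. A weaker hypothesis

The theorem remains true if, instead of $\underline D^{\mathbf 2}_{\max}$, the computational two-outcome measured Rényi divergence $\underline D^{\mathbf 2}_\alpha$ is polynomially bounded for some fixed $\alpha>1$ (Proposition E.1). This covers strictly more pairs of states. The statement is false without any hypothesis (Example E.2).

### B. Quadratic circuits

The tests in our achievability proof use at most $n^{2k}$ gates on $n^k$ copies. Under the hypothesis of the theorem, Eq. (1) therefore also holds when $\underline D^\epsilon$ is defined with $\ell=2$ in place of $\ell\to\infty$.

## III. Conclusions and outlook

Under a polynomial bound on the measured max-relative entropy, achievability in the computational Stein's lemma needs only a counter and a hard-wired threshold.

*Constant errors.* Our bounds leave a factor $1-\epsilon$ between $\underline D^\epsilon$ and $\underline D^{\mathbf 2}$. Removing it for even one constant $\epsilon>0$ would make the two readings of $\epsilon\to0$ agree. This is a weak form of the strong converse question raised in Ref. [1], and we leave it open.

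---

# Supplementary Material

## Appendix A: Limits and polynomial regularization

We first recall the limits used in Ref. [1]. Throughout, $n\ge2$, the indices $b,c,i,j,k,\ell$ are positive integers, and logarithms are natural.

For functions of $n$ with values in $[-\infty,\infty]$, write $f\le^*g$ if $f(n)\le g(n)$ for all large $n$, and identify functions that eventually agree. Limits are taken in the Dedekind–MacNeille completion of this ordered set, whose order we also write as $\le^*$. Negative values are admitted for convenience and do not affect limits of nonnegative functions.

We use three standard properties of the completion [9]:

- It is a complete lattice containing the original ordered set.
- Every element is the supremum of the functions below it.
- Every order automorphism of the original set extends to it.

For real-valued functions $u$ and $v>0$, the map $f\mapsto vf+u$ is such an automorphism. Thus $X\mapsto vX+u$ is defined on the completion and commutes with suprema and infima.

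We write $X\lesssim Y$ if $X\le^*Y+n^{-c}$ for every $c$, and $X\simeq Y$ if this holds in both directions. For functions, this is the usual comparison up to negligible terms. Since shifts commute with infima, $X_i\lesssim Y_i$ for all $i$ implies $\inf_iX_i\lesssim\inf_iY_i$.

We call $X$ *polynomially bounded* if every function $f\le^*X$ satisfies $f\le^*n^b$ for some $b$. This is all we use of the condition $X\lesssim O(\operatorname{poly}(n))$.

The *polynomial regularization* of an array $x_{k,\ell}$ of elements of the completion is
$$\operatorname{Reg}x:=\sup_{\ell}\ \sup_{K}\ \inf_{k\ge K}x_{k,\ell}.$$
Our arrays are nondecreasing in $\ell$, so this is the limit $\lim_{\ell\to\infty}\liminf_{k\to\infty}$ of Ref. [1].

> **Lemma A.1** (Comparison). Let $v$ be a positive real-valued function. If $x_{k,\ell}\le^* v\,y_{k,\ell}+2n^{-k}$ for all $k,\ell$, then $\operatorname{Reg}x\lesssim v\operatorname{Reg}y$.

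*Proof.* Fix $c$. For $k>c$ we have $x_{k,\ell}\le^*v\,y_{k,\ell}+n^{-c}$. The operation $\operatorname{Reg}$ is monotone, ignores the terms with $k\le c$, and commutes with $X\mapsto vX+n^{-c}$. ∎

The next lemma is needed only to justify Eq. (2).

> **Lemma A.2** (Vanishing error). If $X\ge^*0$ is polynomially bounded, then $\inf_i X/(1-n^{-i})\simeq X$.

*Proof.* The infimum is at least $X$. Let $f\ge0$ be a function below the infimum, so that $(1-n^{-i})f\le^*X$ for all $i$. The case $i=1$ shows that $f\le^*n^b$ for some $b$. For any $c$, the case $i=b+c$ then gives
$$f\le^*(1-n^{-i})f+n^{-c}\le^*X+n^{-c}.$$
Take the supremum over $f$. ∎

## Appendix B: Complexity-limited tests

A *$G$-gate test* is a circuit of at most $G$ two-local gates that outputs one classical bit. Ancillas in the zero state and the discarding of subsystems are free, and circuits may be chosen separately for each $n$. As in the proof in Ref. [1], we identify a test with its two-outcome measurement channel.

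Given states $\rho$ and $\sigma$, we denote the acceptance probabilities of a test by $p$ and $q$, and its outcome distributions by $P=(p,1-p)$ and $Q=(q,1-q)$. Recall that
$$D(P\|Q)=\sum_{x:P(x)>0}P(x)\log\frac{P(x)}{Q(x)},\qquad D_{\max}(P\|Q)=\max_{x:P(x)>0}\log\frac{P(x)}{Q(x)}.$$

> **Definition B.1** (Single-shot quantities [1, 4]). With suprema over all $G$-gate tests,
> $$\begin{aligned}
> D_h^\epsilon(\rho\|\sigma;G)&:=\sup\{-\log q\ :\ p\ge1-\epsilon\},\\
> D^{\mathbb C}(\rho\|\sigma;G)&:=\sup D(P\|Q),\\
> D^{\mathbb C}_{\max}(\rho\|\sigma;G)&:=\sup D_{\max}(P\|Q).
> \end{aligned}$$

An *error level* is a function $\epsilon$ with $n^{-i}\le\epsilon(n)\le1/2$ for some $i$ and all $n$. Every constant in $(0,1/2]$ is an error level.

> **Definition B.2** (Computational quantities [1]). Fix sequences of states $\rho_n,\sigma_n$ and an error level $\epsilon$. Let $h_{k,\ell}$, $d_{k,\ell}$ and $r_{k,\ell}$ be the functions of $n$ obtained by evaluating $D_h^\epsilon$, $D^{\mathbb C}$ and $D^{\mathbb C}_{\max}$, respectively, at $(\rho_n^{\otimes n^k}\|\sigma_n^{\otimes n^k};n^{k\ell})$ and dividing by $n^k$. Then
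> $$\underline D^\epsilon:=\operatorname{Reg}h,\qquad \underline D^{\mathbf 2}:=\operatorname{Reg}d,\qquad \underline D^{\mathbf 2}_{\max}:=\operatorname{Reg}r.$$

Since $\underline D^\epsilon$ is monotone in $\epsilon$, its limit $\underline D$ along a decreasing sequence of error levels is an infimum.

We need only one circuit construction. The *counting test* with parameters $N\in\mathbb N$ and $t\in\mathbb R$ runs a given $G$-gate test on $N$ separate systems, and accepts if a chosen outcome occurs at least $t$ times. It adds $N$ bits and compares the sum with the hard-wired integer $\lceil t\rceil$. It can therefore be implemented exactly with at most
$$G':=NG+\kappa N^2$$
gates, where $\kappa$ is a universal constant.

## Appendix C: Single-shot bounds

We begin with the standard converse.

> **Lemma C.1** (Single-shot converse). For all states $\rho,\sigma$ and $0<\epsilon<1$,
> $$D_h^\epsilon(\rho\|\sigma;G)\le\frac{D^{\mathbb C}(\rho\|\sigma;G)+\log2}{1-\epsilon}.$$

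*Proof.* The entropy $H(P)$ of a bit is at most $\log2$. Every test with $p\ge1-\epsilon$ thus satisfies
$$D(P\|Q)=p\log\frac1q+(1-p)\log\frac1{1-q}-H(P)\ \ge\ (1-\epsilon)\log\frac1q-\log2 .$$
Rearrange and take the supremum. ∎

The achievability direction rests on the counting test at two thresholds.

> **Lemma C.2** (Counting). Let $\rho,\sigma$ be states, $0<\epsilon<1$ and $A:=D^{\mathbb C}_{\max}(\rho\|\sigma;G)$. For every $N\ge1$:
>
> (i) $D^{\mathbb C}_{\max}(\rho^{\otimes N}\|\sigma^{\otimes N};G')\ge NA$.
>
> (ii) If $A<\infty$, then $D_h^\epsilon(\rho^{\otimes N}\|\sigma^{\otimes N};G')\ge N\big(D^{\mathbb C}(\rho\|\sigma;G)-\log2\big)-A\sqrt{N/\epsilon}$.

*Proof.* Take any $G$-gate test and label its outcomes so that $p\ge q$ and $p>0$. Put $a:=\log(p/q)\ge0$. Since $1-p\le1-q$,
$$D_{\max}(P\|Q)=a,\qquad D(P\|Q)\le pa. \tag{C1}$$
In both parts we count acceptances.

(i) The counting test with $t=N$ accepts with probabilities $p^N$ and $q^N$, so its max-relative entropy is at least $Na$. Take the supremum over the original test.

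(ii) Choose $t=Np-\sqrt{Np/\epsilon}$. Under $\rho^{\otimes N}$ the count has mean $Np$ and variance at most $Np$. By Chebyshev's inequality, the type I error is at most $\epsilon$.

Under $\sigma^{\otimes N}$, an outcome string with $s\ge t$ acceptances has probability at most $q^s\le(q/p)^s\le e^{-at}$. There are at most $2^N$ such strings, so the type II error is at most $2^Ne^{-at}$. Hence
$$D_h^\epsilon(\rho^{\otimes N}\|\sigma^{\otimes N};G')\ \ge\ N(pa-\log2)-a\sqrt{Np/\epsilon}. \tag{C2}$$
By Eq. (C1), $pa\ge D(P\|Q)$ and $a\sqrt p\le A$. Take the supremum over the original test. ∎

## Appendix D: Computational quantum Stein's lemma

It remains to regularize the two lemmas.

> **Theorem D.1** (Computational Stein's lemma). Let $\rho_n,\sigma_n$ be states for which $\underline D^{\mathbf 2}_{\max}$ is polynomially bounded. For every error level $\epsilon$,
> $$\underline D^{\mathbf 2}\ \lesssim\ \underline D^\epsilon\ \lesssim\ \frac{\underline D^{\mathbf 2}}{1-\epsilon}. \tag{D1}$$
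> Consequently, $\underline D^{\mathbf 2}\lesssim\underline D\lesssim\lim_{\epsilon\to0}\underline D^{\mathbf 2}/(1-\epsilon)$ along every decreasing sequence of error levels. Along $\epsilon=n^{-i}$, we have $\underline D\simeq\underline D^{\mathbf 2}$.

*Proof.* For the converse, Lemma C.1 and $\epsilon\le1/2$ give
$$h_{k,\ell}\le \frac{d_{k,\ell}}{1-\epsilon}+2n^{-k}.$$
Lemma A.1 turns this into the upper bound in Eq. (D1).

For achievability, fix $j,\ell$ and let $k\ge j\ell$. Apply Lemma C.2 to the blocks $\rho_n^{\otimes n^j}$ and $\sigma_n^{\otimes n^j}$, with $G=n^{j\ell}$ and $N=n^{k-j}$. The counting tests then act on $n^k$ copies, and their number of gates is
$$G'\le n^{2k-j}+\kappa n^{2k-2j}\le^*n^{2k}.$$

Part (i), divided by $n^k$, gives $r_{j,\ell}\le^*r_{k,2}$ for all $k\ge j\ell$. Thus $r_{j,\ell}\le^*\underline D^{\mathbf 2}_{\max}$, and the hypothesis provides an exponent $b$ with $r_{j,\ell}\le^*n^b$.

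Part (ii), divided by $n^k$, now gives
$$d_{j,\ell}\ \le^*\ h_{k,2}+\frac{\log2}{n^{j}}+\frac{n^b}{\sqrt{\epsilon\,n^{k-j}}}.$$
Choose $i$ with $\epsilon\ge n^{-i}$. For $k>3j+2b+i$ the last term is $o(n^{-j})$. As $\log2<1$, we obtain $d_{j,\ell}\le^*h_{k,2}+n^{-j}$ for all large $k$, and therefore
$$d_{j,\ell}\ \le^*\ \liminf_{k\to\infty}h_{k,2}+n^{-j}\ \le^*\ \underline D^\epsilon+n^{-j}.$$
This holds for all $j,\ell$. Lemma A.1, with $v=1$ and the constant array $y=\underline D^\epsilon$, yields the lower bound in Eq. (D1).

The remaining statements follow by taking the infimum over $\epsilon$ and applying Lemma A.2 to $\underline D^{\mathbf 2}$. This element is polynomially bounded because $d_{k,\ell}\le r_{k,\ell}$ by Eq. (C1). ∎

## Appendix E: The boundedness hypothesis

Nothing in this appendix is needed for Theorem D.1. For $\alpha>1$, define $D_\alpha^{\mathbb C}$ and $\underline D_\alpha^{\mathbf 2}$ as in Appendix B, starting from
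$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_xP(x)^\alpha Q(x)^{1-\alpha}.$$

> **Proposition E.1** (Rényi hypothesis). The conclusions of Theorem D.1 hold whenever $\underline D^{\mathbf 2}_\alpha$ is polynomially bounded for some fixed $\alpha>1$.

*Proof.* In the notation of Lemma C.2, let $B$ be the supremum of $a+(\log p)/(\alpha-1)$ over $G$-gate tests. The test that always accepts shows that $B\ge0$. Using the counting test with $t=N$, and keeping only its accepting outcome in the sum that defines $D_\alpha$, we find
$$D_\alpha^{\mathbb C}(\rho^{\otimes N}\|\sigma^{\otimes N};G')\ge NB.$$
This replaces part (i), and the argument of Theorem D.1 shows that $B$ is polynomially bounded for each fixed $j,\ell$.

Since $\sqrt p\,\log(1/p)\le1$, we have $a\sqrt p\le B+1/(\alpha-1)$. By Eq. (C2), part (ii) holds with $B+1/(\alpha-1)$ in place of $A$. The rest of the proof is unchanged, with $D\le D_\alpha$ used in its last line. ∎

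This hypothesis is weaker because $D_\alpha\le D_{\max}$. To see that it is strictly weaker, take $\rho_n=\operatorname{diag}(1-\delta,\delta)$ and $\sigma_n=\operatorname{diag}(1-\delta^2,\delta^2)$ with $\delta=e^{-2^n}$. Their classical Rényi divergence of order $\alpha=2$ is at most $\log2$, so its additivity and data processing give $\underline D^{\mathbf 2}_\alpha\le^*\log2$. The test that accepts only the all-ones string gives $\underline D^{\mathbf 2}_{\max}\ge^*2^n$.

> **Example E.2** (A hypothesis is necessary). Let $\rho_n=\operatorname{diag}(1-2^{-n},2^{-n})$ and $\sigma_n=\operatorname{diag}(1,0)$. Then $\underline D^{\mathbf 2}=\infty$, but $\underline D^\epsilon\simeq0$ for every error level.

*Proof.* Measuring one copy in the computational basis gives infinite relative entropy. On $n^k$ copies the trace distance is at most $n^k2^{-n}$, so for large $n$ every test with $p\ge1/2$ has $q\ge1/4$. Hence $h_{k,\ell}\le^*2n^{-k}$, and Lemma A.1 applies with $y=0$. ∎
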